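\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\cM}{\mathcal M}
\newcommand{\cW}{\mathcal W}
\newcommand{\cK}{\mathcal K}
\newcommand{\pf}[1]{\medskip\noindent\textbf{Proof of #1:}\ }
\newcommand{\done}{\quad$\square$\medskip}

\begin{document}

\title{Quasi ML based inference for the panel AR(1) model that is uniform in the length of the panel}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent JEL classification: C12, C13, C23.

\begin{abstract}
Kruiniger (2025) states that Quasi Lagrange Multiplier (QLM) tests for the panel AR(1) model have uniformly correct asymptotic size for fixed $T$, also with non-normal or heterogeneous data. We show that this fails at the unit root. The test can over-reject with independent heteroskedastic normal errors, and with uncorrelated errors its asymptotic size can be arbitrarily close to one. We then give two modified tests with finite sample bounds on their size errors. The bounds are uniform in $T$, in the autoregressive parameter over the real line, and in the scale of the initial conditions and individual effects. One test uses the full sample. The other sets aside a vanishing fraction of it and has size error $O(N^{-1/2})$ under third moment conditions. In the Gaussian model, and for every sequence $T=T_N$, both attain the power envelope of asymptotically unbiased tests under first-order identification and at the second-order identified unit root.
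\end{abstract}

\section{Introduction}

This paper develops likelihood based tests and confidence sets (CSs) for the autoregressive parameter $\rho$ of a panel AR(1) model. Their validity requires neither identification of $\rho$ nor any relation between the number of individuals $N$ and the number of periods $T$.

Fixed Effects (FE) and Random Effects (RE) Quasi ML estimators for this model have been studied by Hsiao et al.\ (2002), Kruiniger (2013) and Alvarez and Arellano (2022). At a unit root with homoskedastic errors their information matrix is singular. Building on Bottai (2003), Kruiniger (2025, henceforth K2025) proposed a QLM test that uses the expected Hessian. His main result, Theorem 4, states that for fixed $T$ this test has correct asymptotic size uniformly near the singular point. He also shows that, with homoskedasticity imposed, its local power at that point equals that of the best weighted GMM Anderson--Rubin test.\footnote{Theorem numbers refer to the version of 12 December 2025. The revision of December 2026 adds exogenous covariates. It keeps $T$ fixed and makes the same robustness claim.}

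The general theory of score tests does not settle the matter. Ekvall and Bottai (2022) obtain uniform coverage near singular information for the full parameter vector. Shedden and Ekvall (2026) allow estimated nuisance parameters, provided that estimating them leaves the efficient information unchanged to first order in relative terms. That condition fails here. See Lee (2024) for related results on efficient score tests in non-regular models.

Among moment based methods, the KLM test of Kleibergen (2005) is uniformly valid for a fixed number of moment conditions, cf.\ Andrews and Guggenberger (2017) and Bun and Kleibergen (2022). The model has of the order of $T^2$ such conditions, and the many-moment theory of Newey and Windmeijer (2009) restricts their number relative to $N$. Andrews et al.\ (2026), and a companion paper described there, allow predetermined regressors and initial conditions that are correlated with the errors. We do not, but their $T$ is fixed. Chao and Phillips (2019) construct uniformly valid intervals from instrumental variables for large $N$ and $T$. Bai (2013) proves efficiency of Quasi ML estimation for large $N$ and $T$ when $|\rho|<1$.

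We obtain the following results.
\begin{enumerate}
\item The conclusion of Theorem 4 of K2025 does not hold in the generality claimed (theorem 1).
\item A modified full-sample statistic has correct asymptotic size uniformly over all $T\ge5$, all $\rho\in\mathbb R$ and all scales of the effects, with an explicit error bound (theorem 2). It extends to joint hypotheses (corollary 1).
\item For arbitrary $T=T_N$ it attains the Gaussian power envelope of all asymptotically unbiased tests, under first-order identification and at the singular point (theorems 3 and 4).
\item Split-sample FE and RE statistics have size error $O(N^{-1/2})$ uniformly in $T\ge4$, and are asymptotically valid with any number of moments above two. The FE version attains the same envelopes (theorem 5).
\end{enumerate}
A test based on one fixed moment condition is easily made valid for all $T$, but it is inefficient. To our knowledge no earlier procedure combines validity for all $(T,\rho)$ with efficiency.

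Several of our devices are borrowed. The moment conditions are of the type introduced by Ahn and Schmidt (1995). The failure in theorem 1 comes from dependence between estimated weights and sample moments, the problem that motivates Kleibergen (2005). Perturbing a statistic to avoid degeneracy appears in L\"utkepohl and Burda (1997) and Schennach and Wilhelm (2017). Leave-one-out variance bounds go back to Rogers and Wagner (1978). Pilot samples are used by Bickel (1982) and, for weak instruments, by Dufour and Jasiak (2001).

Section 2 presents the model and its efficient score. Section 3 studies size and power. Section 4 gives the $N^{-1/2}$ bound and section 5 concludes. All proofs are in the appendix.

\section{The panel AR(1) model}

Let
\begin{equation}
y_{it}=\rho y_{i,t-1}+\eta_i+\varepsilon_{it},\qquad i=1,\dots,N,\quad t=1,\dots,m,
\end{equation}
with $y_{i0}$ observed, so that there are $T=m+1\ge4$ periods. Let $y_i$ and $\varepsilon_i$ stack periods $1,\dots,m$. Let $\iota$ be a vector of ones and $L$ the lag matrix, which has $L_{t,t-1}=1$ and zeros elsewhere. Put $u_i(r)=(I-rL)(y_i-y_{i0}\iota)$. We test $H_0:\rho=a$ and write $u_i=u_i(a)$. Under $H_0$,
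\begin{equation}
u_i=\xi_i\iota+\varepsilon_i,\qquad \xi_i=\eta_i-(1-a)y_{i0}.
\end{equation}

We write $\|\cdot\|$ for the Euclidean or Frobenius norm, $\|\cdot\|_p$ for the $L^p$ norm, and $\bar EX_i=N^{-1}\sum_iEX_i$. We set $0/0=0$. Let $z_i=\xi_i$ in the FE case and $z_i=(\xi_i,y_{i0})'$ in the RE case. Let $\Sigma_z=\bar Ez_iz_i'$, assumed finite, with Moore--Penrose inverse $\Sigma_z^+$. For $p>2$ we use the following assumption.

\medskip\noindent\textbf{Assumption A$_p(K)$.}
\begin{itemize}
\item[(i)] The $(z_i,\varepsilon_i)$ are independent across $i$, $E\varepsilon_iz_i'=0$, and $E\varepsilon_{is}\varepsilon_{it}=0$ for $s\ne t$.
\item[(ii)] There are $\kappa_i\ge1$ with $N^{-1}\sum_i\kappa_i^{p/2}\le K$ such that $\max_t\|\varepsilon_{it}\|_p^2\le\kappa_i$ and $\|z_i'\Sigma_z^+z_i\|_{p/2}\le\kappa_i$.
\item[(iii)] For every symmetric $V$ with zero diagonal and every conformable $\Gamma$, the variables $q_i=\varepsilon_i'V\varepsilon_i+\varepsilon_i'\Gamma z_i$ satisfy
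\[
\|q_i\|_p^2\le\kappa_i\nu^2,\qquad \bar Eq_i^2\ge\nu^2/K,\qquad\text{where }\nu^2=\|V\|^2+\tr(\Gamma\Sigma_z\Gamma').
\]
\end{itemize}

For martingale difference errors the constant $K$ does not depend on $T$.

\begin{proposition}
Let individuals be independent and let $\mathcal F_{it}$ be generated by $z_i$ and $\varepsilon_{i1},\dots,\varepsilon_{it}$. Suppose that $\bar E(z_i'\Sigma_z^+z_i)^{p/2}\le M$ and
\[
E(\varepsilon_{it}|\mathcal F_{i,t-1})=0,\quad E(\varepsilon_{it}^2|\mathcal F_{i,t-1})\ge1/M,\quad E(|\varepsilon_{it}|^p|\mathcal F_{i,t-1})\le M .
\]
Then A$_p(K)$ holds with $K$ depending only on $M$ and $p$.
\end{proposition}

This allows skewness, and heteroskedasticity across individuals, over time and conditionally on the past. The $z_i$ may be constants. In the FE case the condition on them reads $\bar E|\xi_i|^p\le M(\bar E\xi_i^2)^{p/2}$, which leaves their scale free.

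\subsection{The efficient score}

Define two spaces of symmetric $m\times m$ matrices,
\[
\cM=\{\Psi+\omega\iota\iota':\Psi=\operatorname{diag}(\psi_1,\dots,\psi_m),\ \omega\in\mathbb R\},\quad
\cW=\{V:V_{tt}=0\ \forall t,\ \iota'V\iota=0\}.
\]
They are orthogonal complements in the Frobenius inner product. The FE likelihood treats the $u_i(\rho)$ as i.i.d.\ $N(0,\Phi)$ with $\Phi\in\cM$ positive definite. Put
\[
B=L(I-aL)^{-1},\qquad \langle U,V\rangle_\Phi=2\tr(U\Phi V\Phi),\qquad \tau=\tau(\Phi)=\|\Phi^{-1/2}B\Phi^{1/2}\|,
\]
and let $\|\cdot\|_\Phi$ be the norm of this inner product.

For $u\sim N(0,\Phi)$, the covariance of $u'Uu$ and $u'Vu$ is $\langle U,V\rangle_\Phi$. The score for $\rho$ is $u'B'\Phi^{-1}u$. Its variance is $\tau^2>0$ and its covariance with $u'Vu$ is $2\tr(VB\Phi)$. The score for $\Phi$ in a direction $M\in\cM$ has covariance $\tr(MV)$ with $u'Vu$. The efficient score for $\rho$ is therefore $u'Wu$, where $W=W(\Phi)$ is the unique element of $\cW$ with
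\begin{equation}\label{eff}
\tr(V\Phi W\Phi)=\tr(VB\Phi)\qquad\text{for all }V\in\cW .
\end{equation}

\subsection{The strength of identification}

We measure first-order identification by
\[
\zeta=\|W\|_\Phi/\tau\in[0,1].
\]
Thus $\zeta^2$ is the share of the information about $\rho$ that remains when $\Phi$ is unknown. If $a=1$ and $\Phi=\sigma^2I$, then $B+B'=\iota\iota'-I\in\cM$, so $\zeta=0$. This is the singular point of K2025.

Fix $k>1$ and let
\[
\cK=\{\Psi+\omega\iota\iota':\ 1/k\le\psi_t\le k\ \forall t,\ \omega\ge0\}.
\]

\begin{proposition}
There is a $c>0$, depending only on $k$, such that for all $T\ge6$, $|a|\le1$ and $\Phi\in\cK$,
\[
\zeta\ge c\,\bigl(\min\{1,T(1-a)\}\bigr)^2 .
\]
\end{proposition}

\section{Likelihood based tests}

Let $c_\alpha$ be the $1-\alpha$ quantile of $\chi^2_1$, where $0<\alpha<1$. The first row of the inverse expected Hessian times the score is proportional to the efficient score, however the nuisance parameters are parametrized. Hence the FE statistic of K2025 for $H_0:\rho=a$ is
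\begin{equation}\label{qlm}
QLM(\widetilde\Phi)=\frac{\bigl(\sum_iu_i'W(\widetilde\Phi)u_i\bigr)^2}{\sum_i\bigl(u_i'W(\widetilde\Phi)u_i\bigr)^2}
\end{equation}
whenever $W(\widetilde\Phi)\ne0$. Here $\widetilde\Phi$ is the restricted Quasi MLE. In the next theorem, as in condition (A1) of K2025, it is computed over a compact set of positive definite matrices that contains a neighbourhood of $I$ in $\cM$.

\begin{theorem}
Let $\rho=a=1$ and $\eta_i=0$.

\noindent a) Let $T=4$. There are designs with independent mean zero normal errors, whose variances lie in $[1/7,2]$ and satisfy $\bar E\varepsilon_{it}^2\to1$, such that
\[
\lim_{N\to\infty}\Pr(QLM(\widetilde\Phi)>c_\alpha)>\alpha .
\]
b) For every $\epsilon>0$ there are a fixed $T$ and a fixed distribution of $\varepsilon_i$, with mean zero, covariance matrix $I$ and all moments finite, such that with i.i.d.\ individuals
\[
\lim_{N\to\infty}\Pr(QLM(\widetilde\Phi)>c_\alpha)>1-\epsilon .
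\]
Each of these designs satisfies the FE version of A$_4(K)$ for some $K$.
\end{theorem}

The proof in K2025 replaces the inverse expected Hessian at the estimate by its value at the true parameter. When $\zeta=O(N^{-1/2})$ this step fails, because estimation error then affects the direction of $W(\widetilde\Phi)$ to first order. If the errors are i.i.d.\ over both $i$ and $t$, as in the simulations of K2025, that direction is asymptotically independent of the sample moments and no distortion arises.

We make two changes to (\ref{qlm}). The first keeps the weight matrix away from zero. For $T\ge5$ define the \emph{anchor} $A\in\cW$ by
\[
u'Au=u_1\{(u_4-u_3)-a(u_3-u_2)\},\qquad u=(u_1,\dots,u_m)'\in\mathbb R^m .
\]
For $t\ge2$ the $(t,1)$ element of $B\Phi+\Phi B'$ is $D_t=a^{t-2}\psi_1+(1+\dots+a^{t-2})\omega$. By (\ref{eff}),
\[
\langle A,W(\Phi)\rangle_\Phi=D_4-(1+a)D_3+aD_2=0 .
\]
So the anchor is orthogonal to the efficient score for every value of the nuisance parameters, and the two can never cancel. For $0\le\lambda\le1$ put
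\begin{equation}\label{anch}
W_\lambda(\Phi)=W(\Phi)+\lambda\tau(\Phi)\frac{A}{\|A\|_\Phi},\qquad\text{so that}\qquad\|W_\lambda(\Phi)\|_\Phi^2=\tau^2(\zeta^2+\lambda^2).
\end{equation}

The second change handles the $T$ nuisance parameters when $T$ is large. Let
\[
x_{i0}=\frac{\sum_{s\ne t}u_{is}u_{it}}{m(m-1)},\qquad x_{it}=(u_{it}-u_{i,t-1})(u_{it}-u_{i,t+1}),\quad t=1,\dots,m,
\]
where the time indices of $u_i$ are read cyclically. Let $\widehat\Phi_{-i}\in\cK$ have $\omega=\max(0,N^{-1}\sum_{j\ne i}x_{j0})$, and $\psi_t$ equal to the point of $[1/k,k]$ nearest to $N^{-1}\sum_{j\ne i}x_{jt}$. The anchored statistic is
\begin{equation}\label{aqlm}
AQLM=\frac{(\sum_is_i)^2}{\sum_is_i^2},\qquad s_i=u_i'W_\lambda(\widehat\Phi_{-i})u_i .
\end{equation}
It involves no randomization and does not depend on the order of the individuals.

\begin{theorem}
Let $T\ge5$, $a\in\mathbb R$ and $0<\lambda\le1$, and let $H_0$ and the FE version of A$_4(K)$ hold. Evaluate $\zeta$ at the matrix $\Phi\in\cK$ that has $\omega=\bar E\xi_i^2$, and $\psi_t$ equal to the point of $[1/k,k]$ nearest to $\bar E\varepsilon_{it}^2$.

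\noindent a) There is a constant $C$, depending only on $K$ and $k$, such that
\[
\sup_x\bigl|\Pr(AQLM\le x)-\Pr(\chi_1^2\le x)\bigr|\le C\{N(\zeta^2+\lambda^2)\}^{-1/3}\le C(N\lambda^2)^{-1/3}.
\]
b) Along any sequence of such designs with $N\lambda^2\to\infty$ and $\lambda/\zeta\to0$, we have $AQLM=QLM(\Phi)+o_p(1)$.
\end{theorem}

If $N\lambda^2\to\infty$, the coverage of the CS $\{a:AQLM\le c_\alpha\}$ therefore tends to $1-\alpha$ uniformly over $T\ge5$, $\rho\in\mathbb R$ and all distributions that satisfy A$_4(K)$. Part a) does not require the true variances to lie in $[1/k,k]$. Part b) says that the test is equivalent to the infeasible one that knows $\Phi$, except very near a singularity.

Joint hypotheses can be treated in the same way. Add to $H_0$ the restrictions $\tr(R_j\Phi)=c_j$, $j=2,\dots,J$, where $\Phi=Eu_iu_i'$. Here $J$ is fixed and the $R_j$ are symmetric and linearly independent as functionals on $\cM$. Let $V_j(\Phi)$ minimize $\|\cdot\|_\Phi$ over $R_j+\cW$. Let $\mathbf s_i\in\mathbb R^J$ have the elements $s_i$ and $u_i'V_j(\widehat\Phi_{-i})u_i-c_j$.

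\begin{corollary}
Let the joint hypothesis hold with $\Phi\in\cK$ and $T\ge5$. Let the vectors $(\xi_i,\varepsilon_i')$ be i.i.d.\ with independent mean zero components $X$, each satisfying $EX^6\le K(EX^2)^3$ and $Var(X^2)\ge(EX^2)^2/K$. If $\lambda\le1$ and $N\lambda^2\to\infty$, then along every sequence of such designs
\[
\textstyle(\sum_i\mathbf s_i)'(\sum_i\mathbf s_i\mathbf s_i')^{-1}(\sum_i\mathbf s_i)\overset d\to\chi_J^2 .
\]
\end{corollary}

We now turn to power. From here on let
\begin{equation}\label{tune}
N^{1/2}\lambda\to\infty\qquad\text{and}\qquad N^{1/4}\lambda\to0 .
\end{equation}
Let $P_{r,\Phi}$ be the law under which the $u_i(r)$ are i.i.d.\ $N(0,\Phi)$, where $r\in\mathbb R$ and $\Phi\in\cM$ is positive definite. All parameters, including $T$, may depend on $N$. A sequence of such laws is \emph{local} to $P_{a,\Phi}$ if the covariance matrix $\Sigma$ that it assigns to $u_i(a)$ satisfies
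\[
\|\Delta\|=O(N^{-1/2}),\qquad \Delta=\Phi^{-1/2}\Sigma\Phi^{-1/2}-I .
\]
A sequence of tests based on the differenced data is \emph{asymptotically unbiased} at $P_{a,\Phi}$ if two conditions hold. Its rejection probability has upper limit at most $\alpha$ under $P_{a,\Phi}$, and lower limit at least $\alpha$ under every local sequence with $r\ne a$. We write $\chi_1^2(\gamma)$ for the noncentral distribution with noncentrality $\gamma$.

\begin{theorem}
Let $T\ge5$, $a\in\mathbb R$ and $\Phi\in\cK$ vary with $N$ in any way such that $N^{1/4}\zeta\to\infty$.

\noindent a) Under every local sequence with $\sqrt N\|W\|_\Phi(r-a)\to h$, we have $AQLM\overset d\to\chi_1^2(h^2)$.

\noindent b) The anchored test is asymptotically unbiased at $P_{a,\Phi}$. For every $h\ne0$ there is a sequence as in a) against which no asymptotically unbiased test has larger limiting power.
\end{theorem}

By proposition 2, for $T\ge6$ this covers all $\Phi\in\cK$ and all $|a|\le1$ with $N^{1/8}T(1-a)\to\infty$. The next result treats the second-order identified case considered in Theorems 5--8 of K2025.

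\begin{theorem}
Let the true law be $P_{1,\sigma^2I}$ with fixed $\sigma^2\in(1/k,k)$. Let $T\ge5$ and $a<1$ vary with $N$ in any way such that
\[
N(1-a)^4\,\frac{T(T-1)(T-2)(T-3)}{36}\to\gamma\in(0,\infty).
\]
Then $AQLM\overset d\to\chi_1^2(\gamma)$. Moreover, the true law is local to a null sequence $P_{a,\Phi}$ with $\Phi\in\cK$. The anchored test is asymptotically unbiased at that sequence, and no test with this property has larger limiting power against the true law.
\end{theorem}

For fixed $T$ and with homoskedasticity imposed, K2025 finds the coefficient $(2T-3)T(T-1)(T-2)/72$. Allowing arbitrary time-series heteroskedasticity thus multiplies the noncentrality by $(2T-6)/(2T-3)$.

\section{The finite sample performance of split-sample QLM tests}

A sharper bound under weaker conditions is available if the weights are estimated from a pilot sample. This also covers $T=4$ and the RE likelihood.

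The RE likelihood treats $w_i=u_i-\pi y_{i0}\iota$ as $N(0,\Phi)$ given $y_{i0}$. Its score for $\rho$ is $w_i'B'\Phi^{-1}w_i+\pi y_{i0}\iota'B'\Phi^{-1}w_i$. Projecting out the scores for $\Phi$ and $\pi$ gives
\begin{equation}\label{re}
w_i'W(\Phi)w_i+\pi y_{i0}\,\ell'w_i,\qquad \ell=\Phi^{-1}B\iota-\Phi^{-1}\iota\,\frac{\iota'\Phi^{-1}B\iota}{\iota'\Phi^{-1}\iota}.
\end{equation}
The FE case is $\pi=0$.

Let $(\widehat\Phi,\widehat\pi)$ be any estimator computed from individuals $1,\dots,n$, where $n<N$, with $\widehat\Phi\in\cM$ positive definite and $\widehat\pi=0$ in the FE case. The restricted Quasi MLE is one choice. If $W(\widehat\Phi)=0$, replace it by a fixed nonzero element of $\cW$. Let $\widehat s_i$ be (\ref{re}) evaluated at these estimates, and put
\[
SQLM=\Bigl(\sum_{i>n}\widehat s_i\Bigr)^2\Big/\sum_{i>n}\widehat s_i^{\,2}.
\]

\begin{theorem}
a) Let $T\ge4$, $a\in\mathbb R$ and $2<p\le3$, and let $H_0$ hold. Suppose that the individuals $i>n$ are independent of the pilot sample. Suppose also that they satisfy A$_p(K)$ after the $\varepsilon_{it}$ are divided by some positive constants $\sigma_t$. Then, in both the FE and the RE case,
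\[
\sup_x\bigl|\Pr(SQLM\le x)-\Pr(\chi_1^2\le x)\bigr|\le C_0K^{1+p/2}(N-n)^{1-p/2},
\]
where $C_0$ is an absolute constant.

\noindent b) In the FE case, form $\widehat\Phi$ like $\widehat\Phi_{-i}$, but from the averages $n^{-1}\sum_{j\le n}x_{jt}$. Let $n/N\to0$ and $n/\sqrt N\to\infty$. Then theorems 3 and 4 hold for $SQLM$, with $T\ge4$.
\end{theorem}

For $p=3$ and $n\le N/2$ the size error is $O(N^{-1/2})$, whatever $T$, $\rho$ and the time pattern $\sigma_t$ of the variances.

\section{Concluding remarks}

Using the expected Hessian does not by itself make a QLM test robust to singular information when nuisance parameters are estimated. In the panel AR(1) model a vanishing anchor or a vanishing pilot sample restores validity. Both do so for all panel lengths at once, and both attain the power envelopes of theorems 3 and 4.

The optimality results concern the Gaussian FE model. Apart from theorem 4, we claim no optimality when $\zeta=O(N^{-1/4})$. Joint hypotheses were treated only in the FE case and under the stronger conditions of corollary 1. Covariates, and the choice of $\lambda$ and $n$ in small samples, remain to be studied.

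\appendix
\section{Proofs}

Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $K$ and $k$, and $x\asymp y$ means $cy\le x\le Cy$. We use two known inequalities.

First, for martingale differences $X_t$ and $p\ge2$, the inequalities of Burkholder (1973) and Minkowski give
\begin{equation}\label{burk}
\textstyle\|\sum_tX_t\|_p^2\le C_p\sum_t\|X_t\|_p^2 .
\end{equation}
Second, let $F$ be the standard normal distribution function. For independent mean zero $X_i$ with $\sum_iEX_i^2>0$, and $2<p\le3$,
\begin{equation}\label{be}
\sup_x\Bigl|\Pr\Bigl(\frac{\sum_iX_i}{(\sum_iX_i^2)^{1/2}}\le x\Bigr)-F(x)\Bigr|\le C_1\frac{\sum_iE|X_i|^p}{(\sum_iEX_i^2)^{p/2}}
\end{equation}
with an absolute constant $C_1$, see Bentkus et al.\ (1996) and Shao (2005).

\pf{proposition 1}
Here constants depend on $M$ and $p$. Part (i) is immediate. Let $\Gamma_t'$ be row $t$ of $\Gamma$. Then $q_i=\sum_t\varepsilon_{it}g_{it}$, where $g_{it}=2\sum_{s<t}V_{ts}\varepsilon_{is}+\Gamma_t'z_i$ is $\mathcal F_{i,t-1}$-measurable. By orthogonality,
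\[
Eq_i^2\ge M^{-1}\textstyle\sum_tEg_{it}^2\ge M^{-1}\bigl(2M^{-1}\|V\|^2+E\|\Gamma z_i\|^2\bigr).
\]
Averaging over $i$ gives the lower bound in (iii). Using (\ref{burk}) twice,
\[
\|q_i\|_p^2\le C\textstyle\sum_t\|g_{it}\|_p^2\le C\bigl(\|V\|^2+\sum_t\|\Gamma_t'z_i\|_p^2\bigr).
\]
Since $z_i$ lies in the range of $\Sigma_z$ a.s., $(\Gamma_t'z_i)^2\le(\Gamma_t'\Sigma_z\Gamma_t)(z_i'\Sigma_z^+z_i)$. So (ii) and (iii) hold with $\kappa_i=C(1+\|z_i'\Sigma_z^+z_i\|_{p/2})$.\done

\pf{proposition 2}
We may assume $a<1$. Put $b=B\iota$ and $\vartheta=\min\{1,m(1-a)\}$. For $V\in\cW$ and $\Phi\in\cK$,
\begin{equation}\label{norm}
\|V\|_\Phi^2=2\tr(V\Psi V\Psi)+4\omega\,\iota'V\Psi V\iota\asymp\|V\|^2+\omega\|V\iota\|^2 .
\end{equation}
By (\ref{eff}) and the Cauchy--Schwarz inequality,
\begin{equation}\label{dual}
\|W\|_\Phi\|V\|_\Phi\ge2\,|\tr(VB\Psi)+\omega\,\iota'Vb| .
\end{equation}

\emph{Step 1: $\|W\|_\Phi\ge c\vartheta^2\|B\|$.} For $t>s$ let $Y_{ts}=(B\Psi)_{ts}=a^{t-s-1}\psi_s$. Fit $f_t+f_s$ to the $Y_{ts}$ by least squares. Let $V_{ts}=V_{st}$ be the residuals, let $V_{tt}=0$, and put $S^2=\sum_{t>s}V_{ts}^2$. The normal equations give $V\iota=0$ and $\tr(VB\Psi)=S^2$. Hence $\|W\|_\Phi\ge cS$ by (\ref{norm}) and (\ref{dual}).

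Take $s,h\ge1$ with $s+4h\le m$, and write $[jl]=Y_{s+(j-1)h,\,s+(l-1)h}$. Substitution gives
\[
(1-a^h)\bigl([21]+[43]-[31]-[42]\bigr)-\bigl([43]+[52]-[42]-[53]\bigr)=a^{h-1}(1-a^h)^2\psi_s .
\]
Both four-term sums vanish on arrays of the form $f_t+f_s$, so $Y$ may be replaced by $V$ on the left. For each fixed $(j,l)$, the position of $[jl]$ determines $(s,h)$. Squaring and summing over $s$ and over $h\le m/5$ therefore gives
\[
S^2\ge cm\sum_{h\le m/5}a^{2h-2}(1-a^h)^4,\qquad\text{while}\qquad\|B\|^2\le m\sum_{h\le m}a^{2h-2}.
\]

If $-1\le a\le1/2$, then $1-a^h\ge1/2$ for odd $h$. As $a^{2h-2}$ is nonincreasing and $\lfloor m/5\rfloor\ge m/9$, the odd $h\le m/5$ carry at least $1/18$ of the last sum. So $S^2\ge c\|B\|^2$.

If $a>1/2$, put $\phi=1-a$ and $h_0=\min(\lfloor m/5\rfloor,\lfloor1/\phi\rfloor)\ge\min(m,1/\phi)/9$. For $h\le h_0$ we have $a^h\ge1/4$ and $1-a^h\ge h\phi/4$. So $S^2\ge cm\phi^4h_0^5$, while $\|B\|^2\le m\min(m,1/\phi)$. In both cases $S^2\ge c\vartheta^4\|B\|^2$.

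\emph{Step 2: $\tau\le C(\|B\|+\|W\|_\Phi)$.} Let $g=b-\iota\iota'b/m$, which is nonzero because $b_1=0$ and $b_2=1$. We have $\Phi\ge(I+\omega\iota\iota')/k$ and $\|g\|^2\le\|b\|^2\le m\|B\|^2$. Hence
\[
\tau^2=\tr(B'\Phi^{-1}B\Psi)+\omega b'\Phi^{-1}b\le C(\|B\|^2+\omega\|g\|^2).
\]
If $m\omega\le1$, then $\omega\|g\|^2\le\|B\|^2$ and we are done. Otherwise take $V_{st}=g_s+g_t$ for $s\ne t$, and $V_{tt}=0$. Then $V\iota=(m-2)g$, so $V\in\cW$ and $\iota'Vb=(m-2)\|g\|^2$. Also $\|V\|^2=2(m-2)\|g\|^2$, so (\ref{norm}) gives $c\|V\|\le\|V\|_\Phi\le Cm\sqrt\omega\|g\|$. Now (\ref{dual}) yields $\|W\|_\Phi\ge c\sqrt\omega\|g\|-C\|B\|$, which proves step 2.

The two steps together give $\tau\le C\vartheta^{-2}\|W\|_\Phi$.\done

\pf{theorem 1}
Let $S=N^{-1}\sum_i\varepsilon_i\varepsilon_i'$. In the designs below $\sqrt N(S-I)\overset d\to Z$, a symmetric Gaussian matrix whose distinct elements have a nonsingular covariance matrix. Let $Z_o=(Z_{ts})_{t>s}$, let $\bar Z$ be the average of its elements, and let $\Omega=Var(Z_o)$. The sample second moment matrix of $(\varepsilon_{it}\varepsilon_{is})_{t>s}$ converges in probability to $\Omega$.

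The restricted estimator minimizes $\log\det\Phi+\tr(\Phi^{-1}S)$, so it converges to $I$. Its first-order conditions are $\tr\{M\widetilde\Phi^{-1}(S-\widetilde\Phi)\widetilde\Phi^{-1}\}=0$ for all $M\in\cM$. By the implicit function theorem, $\sqrt N(\widetilde\Phi-I)$ converges, jointly with $\sqrt N(S-I)$, to the Frobenius projection of $Z$ on $\cM$. This projection is
\[
Y=\operatorname{diag}(Z_{ss}-\bar Z)+\bar Z\iota\iota' .
\]
At $a=1$ we have $\tr(VB)=0$ for $V\in\cW$. By (\ref{eff}), $2\sqrt NW(\widetilde\Phi)$ therefore converges to the Frobenius projection of $BY+YB'$ on $\cW$. The vector $d$ of its elements below the diagonal is obtained by centring
\[
Z_{ss}+(s+t)\bar Z,\qquad t>s,
\]
at the average over all pairs. Since $d\ne0$ a.s.,
\begin{equation}\label{lim}
QLM(\widetilde\Phi)\overset d\to(d'Z_o)^2/(d'\Omega d).
\end{equation}
The limit is a nonconstant rational function of $Z$, so it has no atoms.

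a) Let $\beta=(4,3,6)/7$ and $g>0$, and for large $N$ let
\[
Var(\varepsilon_{it})=1+(-1)^i\beta_t+gN^{-1/2}\mathbf 1\{t=2\}.
\]
Proposition 1 gives A$_4(K)$. Order the pairs as $(2,1),(3,1),(3,2)$. Then $Z_o\sim N(0,\Omega)$ with $\Omega=\operatorname{diag}(61,73,67)/49$. The variable $G=Z_{22}-Z_{11}$ is independent of $Z_o$, has mean $g$, and has a variance that does not depend on $g$. Furthermore
\[
d=\bar Zd_1+Gd_2,\qquad d_1=(-1,0,1)',\quad d_2=(-1,-1,2)'/3 .
\]
Write $d_2'Z_o=k_0U$ and $d_1'Z_o=k_1U+k_2V$, with $U,V$ independent standard normal and $k_0,k_2>0$. Since $d_2'\Omega\iota=0$, $U$ is independent of $(V,\bar Z,G)$. Since $d_1'\Omega\iota\ne0$, we have $Cov(\bar Z,V)\ne0$. The limit in (\ref{lim}) equals
\[
\frac{(U+XV)^2}{1+X^2},\qquad X=\frac{k_2\bar Z}{k_0G+k_1\bar Z}.
\]
With $z=\sqrt{c_\alpha}$, the limiting rejection probability is thus $Ef(X,V)$, where
\[
f(x,v)=F(-z\sqrt{1+x^2}+xv)+F(-z\sqrt{1+x^2}-xv).
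\]
The function $f$ is even in $x$, with $f(0,v)=\alpha$ and $f_{xx}(0,v)=2zF'(z)(v^2-1)$. Also $|f_{xx}(x,v)|$ is bounded by a multiple of $1+v^2$.

Let $g\to\infty$. Then $gX\to k_2\bar Z/k_0$, and $|gX|\le2k_2|\bar Z|/k_0$ outside an event of probability $o(g^{-2})$. By dominated convergence,
\[
g^2\{Ef(X,V)-\alpha\}\to zF'(z)\frac{k_2^2}{k_0^2}E[\bar Z^2(V^2-1)]=2zF'(z)\frac{k_2^2}{k_0^2}Cov(\bar Z,V)^2>0 .
\]
Any sufficiently large fixed $g$ proves a).

b) Let $m$ be even. For $j\le m/2$ let
\[
(\varepsilon_{i,2j-1},\varepsilon_{i,2j})=(X_{ij}+Y_{ij},\,X_{ij}-Y_{ij})/\sqrt2 ,
\]
where all $X_{ij}$ and $Y_{ij}$ are independent with mean zero and variance one. Let $Y_{ij}$ be normal. Let $X_{ij}$ be a scale mixture of two centred normals with $Var(X_{ij}^2)=v$, which can be made arbitrarily large. The vector $\varepsilon_i$ has covariance matrix $I$, a density and all moments. So $Z$ is nondegenerate, and A$_4(K)$ holds by equivalence of norms in finite dimensions.

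Let $f_j$ have ones in positions $2j-1$ and $2j$ and zeros elsewhere. Fix $m$ and let $v\to\infty$. Then $2v^{-1/2}Z\overset d\to Z^*=\sum_jU_jf_jf_j'$ with $U\sim N(0,I_{m/2})$. Also $4\Omega/v$ tends to the coordinate projection on the pairs $(2j,2j-1)$. The ratio in (\ref{lim}) is unchanged by these rescalings. So it converges in distribution to $(\delta'U)^2/\|\delta\|^2$, provided that $\delta\ne0$ a.s., where
\[
\delta_j=U_j+\binom m2^{-1}\Bigl\{(4j-m-2)\sum_lU_l-\sum_s(m-s)Z^*_{ss}\Bigr\}.
\]
Each $\delta_j-U_j$ is a linear combination of the $U_l$ with coefficients that are uniformly $O(1/m)$. Hence $E\|\delta-U\|^2=O(1)$ as $m\to\infty$, while $2\|U\|^2/m\to1$ in probability. For large $m$, $\delta$ is therefore a nonzero linear function of $U$, and
\[
(\delta'U)^2/\|\delta\|^2=(m/2)(1+o_p(1)).
\]
Choose first $m$ and then $v$ large enough.\done

The proof of theorem 2 rests on a Lipschitz bound whose constant does not depend on $T$, $a$ or $\omega$.

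\begin{lemma}
Let $\Phi\in\cK$. There are weights $p_t\ge0$ with $\sum_tp_t=1$, depending continuously on $(a,\Phi)$, with the following property. Let $\Phi_1\in\cK$ have parameters $(\psi_{1t},\omega_1)$, with $1/3\le(1+m\omega_1)/(1+m\omega)\le3$. Then $\|\cdot\|_{\Phi_1}\asymp\|\cdot\|_\Phi$, $\tau(\Phi_1)\asymp\tau(\Phi)$, and for $0\le\lambda\le1$
\[
\|W_\lambda(\Phi_1)-W_\lambda(\Phi)\|_\Phi\le C\tau(\Phi)\,d,\qquad
d^2=\sum_tp_t(\psi_{1t}-\psi_t)^2+\frac{m^2(\omega_1-\omega)^2}{(1+m\omega)^2}.
\]
For $\lambda=0$ this also holds when $T=4$.
\end{lemma}

\pf{lemma 1}
The matrix $\Phi$ lies between $k^{-1}$ and $k$ times $I+\omega\iota\iota'$, and similarly for $\Phi_1$. Hence $c\Phi\le\Phi_1\le C\Phi$, which gives the first two claims. It also gives $\iota'\Phi^{-1}\iota\le km/(1+m\omega)$.

Let $X$ stack vertically the four matrices
\[
\Phi^{-1/2}B,\qquad\Phi^{1/2}W,\qquad\Phi^{1/2}B'\Phi^{-1},\qquad\tau\Phi^{1/2}A/\|A\|_\Phi ,
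\]
omitting the last one if $T=4$. Then $\|X\Phi^{1/2}\|\le2\tau$, and $\|X\|\le2\sqrt k\,\tau$ because $\Phi\ge I/k$. Let $p_t$ be the squared norm of column $t$ of $X$ divided by $\|X\|^2$. Split $\Xi=\Phi_1-\Phi$ into its $\Psi$ part and its $\iota\iota'$ part. This gives
\begin{equation}\label{key}
\|X\Xi\Phi^{-1/2}\|\le\sqrt k\|X\|\Bigl(\sum_tp_t(\psi_{1t}-\psi_t)^2\Bigr)^{1/2}+|\omega_1-\omega|\,\iota'\Phi^{-1}\iota\,\|X\Phi^{1/2}\|\le C\tau d .
\end{equation}

Let $V=W(\Phi_1)-W\in\cW$. The first of the following identities uses (\ref{eff}) at both $\Phi$ and $\Phi_1$. The others are algebraic.
\begin{align}
\tfrac12\|V\|_{\Phi_1}^2&=\tr(VB\Xi)-\tr\{V(\Phi+\Phi_1)W\Xi\},\label{id}\\
\tau(\Phi_1)^2-\tau^2&=\tr(B'\Phi_1^{-1}B\Xi)-\tr(\Phi_1^{-1}B\Phi B'\Phi^{-1}\Xi),\notag\\
\|A\|_{\Phi_1}^2-\|A\|_\Phi^2&=2\tr\{A(\Phi+\Phi_1)A\Xi\}.\notag
\end{align}
Each trace has the form $\tr(YX_j\Xi\Phi^{-1/2})$, where $X_j$ is one of the four blocks of $X$. Because $c\Phi\le\Phi_1\le C\Phi$, the norm $\|Y\|$ is at most $C\|V\|_\Phi$ in the first line, $C\tau$ in the second and $C\|A\|_\Phi^2/\tau$ in the third. By (\ref{key}) and the Cauchy--Schwarz inequality,
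\[
\|V\|_\Phi\le C\tau d,\qquad|\tau(\Phi_1)-\tau|\le C\tau d,\qquad\bigl|\|A\|_{\Phi_1}-\|A\|_\Phi\bigr|\le C\|A\|_\Phi d .
\]
The lemma now follows from (\ref{anch}).\done

\pf{theorem 2}
\emph{Step 1: moments.} For $V\in\cW$ we have $u_i'Vu_i=\varepsilon_i'V\varepsilon_i+2\xi_i\iota'V\varepsilon_i$. By A$_4(K)$ and (\ref{norm}),
\begin{equation}\label{mom}
Eu_i'Vu_i=0,\qquad\|u_i'Vu_i\|_4^2\le C\kappa_i\|V\|_\Phi^2,\qquad\bar E(u_i'Vu_i)^2\ge c\|V\|_\Phi^2 .
\end{equation}
For $t\ge1$, $x_{it}$ does not involve $\xi_i$. It satisfies $Ex_{it}=E\varepsilon_{it}^2$ and $\|x_{it}\|_2\le4\kappa_i$. Next, $x_{i0}-\xi_i^2$ has the form in A$_4$(iii), with $\nu^2=1/\{m(m-1)\}+4\omega/m$. Also $\|\xi_i^2\|_2\le\kappa_i\omega$. Put $\tilde x_{i0}=mx_{i0}/(1+m\omega)$, and $\tilde x_{it}=x_{it}$ for $t\ge1$. Then $\bar Ex_{i0}=\omega$ and
\begin{equation}\label{xb}
E\tilde x_{it}^2\le C\kappa_i^2\quad(t=0,\dots,m),\qquad\textstyle\sum_i\kappa_i\le\sum_i\kappa_i^2\le KN .
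\end{equation}

\emph{Step 2: localization.} Let $\cK_0$ consist of the $\Phi_1\in\cK$ with $m|\omega_1-\omega|\le(1+m\omega)/2$. Lemma 1 applies to any two of its elements. Define $\Phi_{-i}$ like $\widehat\Phi_{-i}$, but project its $\omega$-coordinate on the interval allowed by $\cK_0$. Define $\Phi_{-ij}$ in the same way, leaving out both $i$ and $j$ and keeping the divisor $N$.

We have $\Phi_{-i}=\widehat\Phi_{-i}$ for all $i$ unless $|\sum_j(\tilde x_{j0}-E\tilde x_{j0})|>N/4$ or $\max_i|\tilde x_{i0}|>N/4$. By (\ref{xb}), Chebyshev's inequality and a union bound, this exceptional event has probability at most $C/N$.

\emph{Step 3: the remainder.} Let $r_i=u_i'\{W_\lambda(\Phi_{-i})-W_\lambda(\Phi)\}u_i$. We show that
\begin{equation}\label{rem}
\textstyle\sum_iEr_i^2\le C\tau^2\qquad\text{and}\qquad E(\sum_ir_i)^2\le C\tau^2 .
\end{equation}
Projection on an interval is 1-Lipschitz. So by (\ref{xb}) the distance in lemma 1 from $\Phi$ to $\Phi_{-i}$ satisfies $Ed^2\le C/N$. Since $\Phi_{-i}$ is independent of $u_i$, (\ref{mom}) and lemma 1 give $Er_i^2\le C\kappa_i\tau^2/N$. This proves the first bound.

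For $j\ne i$, let $r_i^j$ be $r_i$ with $\Phi_{-ij}$ in place of $\Phi_{-i}$. Apply lemma 1 with base point $\Phi_{-ij}$. Its weights $p_t$ are then independent of individual $j$, so
\[
E(r_i-r_i^j)^2\le\frac{C\kappa_i\tau^2}{N^2}E\Bigl(\tilde x_{j0}^2+\sum_{t\ge1}p_t\tilde x_{jt}^2\Bigr)\le\frac{C\kappa_i\kappa_j^2\tau^2}{N^2}.
\]
Both $r_j$ and $r_j^i$ have mean zero given all individuals other than $j$, and $r_i^j$ does not involve individual $j$. The same holds with $i$ and $j$ exchanged. Therefore
\[
Er_ir_j=E(r_i-r_i^j)(r_j-r_j^i)\le C\tau^2(\kappa_i\kappa_j^2+\kappa_j\kappa_i^2)/N^2 .
\]
Summing over $i\ne j$ proves the second bound.

\emph{Step 4: conclusion.} Let $q_i=u_i'W_\lambda(\Phi)u_i$ and $v^2=\sum_iEq_i^2$. By (\ref{anch}) and (\ref{mom}),
\[
v^2\ge cN\tau^2(\zeta^2+\lambda^2),\qquad\textstyle\sum_iEq_i^4\le Cv^4/N,\qquad\sum_iE|q_i|^3\le Cv^3/\sqrt N .
\]
Put $\delta=\{N(\zeta^2+\lambda^2)\}^{-1/3}\ge(2N)^{-1/3}$. We may assume $\delta\le1/4$. By step 2, (\ref{rem}) and Markov's inequality, outside an event of probability at most $C\delta$ we have $s_i=q_i+r_i$ for all $i$, and
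\[
\textstyle|\sum_ir_i|\le\delta v,\qquad\sum_ir_i^2\le\delta^2v^2,\qquad|\sum_iq_i^2-v^2|\le\delta v^2 .
\]
In that case
\[
\frac{\sum_is_i}{(\sum_is_i^2)^{1/2}}=\frac{v^{-1}\sum_iq_i+e_1}{1+e_2},\qquad|e_1|\le\delta,\quad|e_2|\le2\delta .
\]
By the classical Berry--Esseen theorem, the distribution function of $v^{-1}\sum_iq_i$ is within $CN^{-1/2}$ of $F$. Also $\sup_x|F(x\pm\delta(1+2|x|))-F(x)|\le C\delta$. This proves a).

For b), $\|W_\lambda(\Phi)-W\|_\Phi=\lambda\tau=o(\|W\|_\Phi)$. By (\ref{mom}) and (\ref{rem}), the sum and the Euclidean norm of the $N$ differences $s_i-u_i'Wu_i$ are both $o_p(v)$. The claim follows.\done

\pf{corollary 1}
Assumption A$_4$ holds by proposition 1. The $V_j(\Phi)$ are linearly independent, and they are $\Phi$-orthogonal to $\cW$, which contains $W_\lambda(\Phi)$. The statistic is invariant to nonsingular linear transformations of $\mathbf s_i$. So we may take the $V_j(\Phi)$ to be $\Phi$-orthonormal and divide $s_i$ by $\|W_\lambda(\Phi)\|_\Phi$.

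The difference $V_j(\Phi_1)-V_j(\Phi)$ lies in $\cW$. It satisfies (\ref{id}) with $B$ replaced by $0$ and $W$ by $V_j(\Phi)$. The minimal norm $\|V_j(\Phi_1)\|_{\Phi_1}$ is bounded on $\cK_0$. Hence the proof of lemma 1, with $X=\Phi^{1/2}V_j(\Phi)$, and step 3 above give (\ref{rem}) for these elements with $1$ in place of $\tau$. The errors from replacing $\widehat\Phi_{-i}$ by $\Phi$ in $\mathbf s_i$ thus have sum $o_p(\sqrt N)$ and sum of squares $o_p(N)$.

Let $g$ collect the standardized nondegenerate components of $(\xi_i,\varepsilon_i')$. For symmetric $V$ we have $u_i'Vu_i=g'Mg$ with $2\|M\|^2=\|V\|_\Phi^2$. Its variance is
\[
\textstyle\sum_tM_{tt}^2Var(g_t^2)+2\sum_{s\ne t}M_{st}^2\asymp\|V\|_\Phi^2 ,
\]
and by (\ref{burk}) its centred $L^3$ norm is at most $C\|V\|_\Phi$. So the vectors $\mathbf s_i$ evaluated at $\Phi$ have mean zero, bounded third moments and a covariance matrix with eigenvalues in $[c,C]$. Lyapunov's theorem and the law of large numbers complete the proof.\done

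Theorems 3 and 4 follow from a common lemma. Write $\overline W=\Phi^{1/2}W\Phi^{1/2}$, so that $\|W\|_\Phi=\sqrt2\|\overline W\|$.

\begin{lemma}
Let $\Phi\in\cK$, let $\liminf N^{1/4}\zeta>0$ and let (\ref{tune}) hold.

\noindent a) Under a local sequence with $\sqrt N\tr(W\Sigma)/\|W\|_\Phi\to h$, we have $AQLM\overset d\to\chi_1^2(h^2)$. The anchored test is asymptotically unbiased at $P_{a,\Phi}$.

\noindent b) Let $\mathcal H$ be an interval with $0$ in its interior. Suppose that for each nonzero $h\in\mathcal H$ there is a sequence with $r\ne a$ and
\begin{equation}\label{lf}
\bigl\|\sqrt N\Delta-\sqrt2\,h\overline W/\|\overline W\|\bigr\|\to0 .
\end{equation}
Then a) applies to this sequence with the same $h$. No asymptotically unbiased test has limiting power against it above $\Pr(\chi_1^2(h^2)>c_\alpha)$.
\end{lemma}

\pf{lemma 2}
Under $P_{a,\Phi}$ we can take $\xi_i\sim N(0,\omega)$ independent of $\varepsilon_i\sim N(0,\Psi)$, so A$_4$ holds. By theorem 2b), $AQLM=Z_N^2+o_p(1)$, where
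\[
Z_N=\textstyle\sum_iu_i'Wu_i/(\sqrt N\|W\|_\Phi).
\]
With $g_i=\Phi^{-1/2}u_i$, the log likelihood ratio of a local sequence is
\[
\tfrac12\sum_ig_i'\{I-(I+\Delta)^{-1}\}g_i-\tfrac N2\log\det(I+\Delta)=\tfrac12\sum_i(g_i'\Delta g_i-\tr\Delta)-\tfrac N4\|\Delta\|^2+o_p(1).
\]
Indeed, an expansion in the eigenvalues of $\Delta$ shows that the remainder has mean $O(N\|\Delta\|^3)$ and variance $O(N\|\Delta\|^4)$, whatever $m$ is.

Centred Gaussian quadratic forms have kurtosis at most 15. So $Z_N$ and the log likelihood ratio are jointly asymptotically normal along subsequences. Their asymptotic covariance is the limit of the bounded sequence
\[
\sqrt N\tr(\overline W\Delta)/\|W\|_\Phi=\sqrt N\tr(W\Sigma)/\|W\|_\Phi .
\]
Le Cam's first and third lemmas (van der Vaart, 1998, ch.\ 6) now give a).

Under (\ref{lf}) this covariance tends to $h$, and the log likelihood ratio is $hZ_N-h^2/2+o_p(1)$. Let $\varphi_N$ be asymptotically unbiased. Every subsequence has a further subsequence along which $(\varphi_N,Z_N)\overset d\to(\varphi,Z)$ under $P_{a,\Phi}$. Along it the power at $h$ tends to $\beta(h)=E\varphi e^{hZ-h^2/2}$. This is the power function of the test $E(\varphi|Z)$ in the model $Z\sim N(h,1)$.

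Unbiasedness forces $\beta(0)=\alpha$ and $\beta'(0)=0$. Subject to these two constraints, the test that rejects for $Z^2>c_\alpha$ maximizes $\beta(h)$ at every $h$ (Lehmann and Romano, 2005, section 4.2).\done

\pf{theorem 3}
Put $\delta=r-a$. If $\sqrt N\|W\|_\Phi\delta\to h$, then $\delta\tau=O(N^{-1/2}\zeta^{-1})=o(N^{-1/4})$.

a) Since $u_i(r)=(I-\delta B)u_i(a)$, the matrix $(I-\delta B)\Sigma(I-\delta B)'$ lies in $\cM$. It is therefore orthogonal to $W$, that is,
\[
\tr(W\Sigma)=2\delta\tr(WB\Sigma)-\delta^2\tr(WB\Sigma B').
\]
By (\ref{eff}), $2\tr(WB\Sigma)=\|W\|_\Phi^2+O(\|W\|_\Phi\tau\|\Delta\|)$. Also $\tr(WB\Sigma B')=O(\|W\|_\Phi\tau^2)$. Hence
\[
\sqrt N\tr(W\Sigma)/\|W\|_\Phi=\sqrt N\|W\|_\Phi\delta+O(|\delta|\tau)+O(\sqrt N\delta^2\tau^2)\to h,
\]
and lemma 2a) applies.

b) By (\ref{eff}), $M=B\Phi+\Phi B'-2\Phi W\Phi$ is Frobenius-orthogonal to $\cW$, so $M\in\cM$. Moreover $\|\Phi^{-1/2}M\Phi^{-1/2}\|\le4\tau$. Take $\delta=h/(\sqrt N\|W\|_\Phi)$ and the law $P_{a+\delta,\Phi-\delta M}$, which is well defined for large $N$. Under it
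\[
\Sigma=(I-\delta B)^{-1}(\Phi-\delta M)(I-\delta B')^{-1}.
\]
A Neumann expansion in $\delta\Phi^{-1/2}B\Phi^{1/2}$ gives $\|\Delta-2\delta\overline W\|=O(\delta^2\tau^2)=o(N^{-1/2})$. This is (\ref{lf}), so lemma 2 applies with $\mathcal H=\mathbb R$.\done

\pf{theorem 4}
The quantities $\zeta$, $\overline W$ and $\Delta$ are unchanged when all covariance matrices are multiplied by $\sigma^2$, so we compute with $\sigma^2=1$. Matrix $O(\cdot)$ terms refer to the Frobenius norm, and constants may depend on $\gamma$ and on $x$ below.

Let $B_1=L(I-L)^{-1}$, so that $(B_1B_1')_{st}=\min(s,t)-1$. Let $G$ be the Frobenius projection of $B_1B_1'$ on $\cW$. The minimum of a random pair of distinct elements of $\{1,\dots,m\}$ has mean $(m+1)/3$ and variance $(m+1)(m-2)/18$. Hence
\[
G_{st}=\min(s,t)-\frac{m+1}3\quad(s\ne t),\qquad\|G\|^2=\frac{T(T-1)(T-2)(T-3)}{18}\asymp m^4 .
\]
Put $\phi=1-a$ and $\epsilon=m\phi$. Then $\sqrt N\phi^2\|G\|\to\sqrt{2\gamma}$ and $\epsilon\asymp N^{-1/4}$.

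For fixed $x\ge0$ let
\[
D_x=I+x\phi B_1=I+O(\epsilon),\qquad\Phi_x=D_xD_x'-x^2\phi^2G=I+O(\epsilon).
\]
Then $\Phi_x\in\cM$. Its $\omega$-coordinate is $x\phi+x^2\phi^2(m-2)/3\ge0$, and $\max_t|\psi_t-1|\to0$. So $\sigma^2\Phi_x\in\cK$ for large $N$. Consider the laws $P_{1-x\phi,\Phi_x}$. The true law corresponds to $x=0$. We take $x=1$ as the null sequence and write $\Phi$ for its covariance matrix.

We have $u_i(1-x\phi)=D_xu_i(1)$, so $u_i(a)=D_1D_x^{-1}u_i(1-x\phi)$. Under the law indexed by $x$, therefore,
\[
\Sigma=D_1D_1'-x^2\phi^2(D_1D_x^{-1})G(D_1D_x^{-1})'=\Phi+(1-x^2)\phi^2G+O(\epsilon^3).
\]
It follows that
\begin{equation}\label{dx}
\sqrt N\Delta=(1-x^2)\sqrt{2\gamma}\,G/\|G\|+o(1).
\end{equation}

It remains to find $W$. We have $B=B_1D_1^{-1}$, so $\tau\asymp m$ and
\[
B\Phi=B_1+\phi B_1B_1'+O(m\epsilon^2).
\]
Insert $V=W-\phi G$ in (\ref{eff}), and use $\tr(VB_1)=0$ and $\tr(VB_1B_1')=\tr(VG)$. This gives
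\[
\|W-\phi G\|\le C(m\epsilon^2+\epsilon\|W\|).
\]
As $\|\phi G\|\asymp m\epsilon$, we obtain $\overline W=\phi G+O(\epsilon\|\phi G\|)$. Hence $\zeta\asymp\epsilon\asymp N^{-1/4}$, and (\ref{dx}) is (\ref{lf}) with $h=(1-x^2)\sqrt\gamma$. Lemma 2 applies with $\mathcal H=(-\infty,\sqrt\gamma]$, and $x=0$ gives the theorem.\done

\pf{theorem 5}
a) Condition on the pilot sample. Let $V\in\cW\setminus\{0\}$ be the weight matrix that is used, and let $\ell$ be evaluated at $\widehat\Phi$. Since $\iota'V\iota=0$ and $\ell'\iota=0$,
\[
\widehat s_i=\varepsilon_i'V\varepsilon_i+\varepsilon_i'\{2(\xi_i-\widehat\pi y_{i0})V\iota+\widehat\pi y_{i0}\ell\}.
\]
This has the form in A$_p$(iii) with $\nu>0$, and it keeps that form when written in terms of the $\varepsilon_{it}/\sigma_t$. So the $\widehat s_i$, $i>n$, are conditionally independent with mean zero. The ratio on the right of (\ref{be}) is at most
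\[
\frac{K(N-n)\nu^p}{\{(N-n)\nu^2/K\}^{p/2}}=K^{1+p/2}(N-n)^{1-p/2}.
\]
This bound does not depend on the pilot sample. Integrating over it proves a) with $C_0=2C_1$.

b) The proofs of lemma 2 and of theorems 3 and 4 use the statistic, and the condition $T\ge5$, only through the relation $AQLM=Z_N^2+o_p(1)$ under $P_{a,\Phi}$. It suffices to prove the same relation for $SQLM$.

Under $P_{a,\Phi}$, (\ref{xb}) shows that $\widehat\Phi\in\cK_0$ with probability tending to one, and that $Ed^2\le C/n$. By lemma 1 with $\lambda=0$,
\[
\|W(\widehat\Phi)-W\|_\Phi=O_p(\tau n^{-1/2})=o_p(\|W\|_\Phi),
\]
because $n\zeta^2\to\infty$. Apply (\ref{mom}) conditionally on the pilot sample. The sum and the Euclidean norm of the differences $\widehat s_i-u_i'Wu_i$, $i>n$, are then both $o_p(\sqrt N\|W\|_\Phi)$. The pilot individuals contribute variance $n/N\to0$ to $Z_N$. Hence $SQLM=Z_N^2+o_p(1)$.\done

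\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Ahn, S.C. and P. Schmidt (1995). Efficient estimation of models for dynamic panel data. \emph{Journal of Econometrics} 68.

Alvarez, J. and M. Arellano (2022). Robust likelihood estimation of dynamic panel data models. \emph{Journal of Econometrics} 226.

Andrews, D.W.K. and P. Guggenberger (2017). Asymptotic size of Kleibergen's LM and conditional LR tests for moment condition models. \emph{Econometric Theory} 33.

Andrews, D.W.K., M. Li and Y. Zheng (2026). Robust inference for the regression coefficients in dynamic panel data models. arXiv:2612.20343.

Bai, J. (2013). Fixed-effects dynamic panel models, a factor analytical method. \emph{Econometrica} 81.

Bentkus, V., M. Bloznelis and F. G\"otze (1996). A Berry--Ess\'een bound for Student's statistic in the non-i.i.d.\ case. \emph{Journal of Theoretical Probability} 9.

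Bickel, P.J. (1982). On adaptive estimation. \emph{Annals of Statistics} 10.

Bottai, M. (2003). Confidence regions when the Fisher information is zero. \emph{Biometrika} 90.

Bun, M.J.G. and F. Kleibergen (2022). Identification robust inference for moments-based analysis of linear dynamic panel data models. \emph{Econometric Theory} 38.

Burkholder, D.L. (1973). Distribution function inequalities for martingales. \emph{Annals of Probability} 1.

Chao, J.C. and P.C.B. Phillips (2019). Uniform inference in panel autoregression. \emph{Econometrics} 7.

Dufour, J.-M. and J. Jasiak (2001). Finite sample limited information inference methods for structural equations and models with generated regressors. \emph{International Economic Review} 42.

Ekvall, K.O. and M. Bottai (2022). Confidence regions near singular information and boundary points with applications to mixed models. \emph{Annals of Statistics} 50.

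Hsiao, C., M.H. Pesaran and A.K. Tahmiscioglu (2002). Maximum likelihood estimation of fixed effects dynamic panel data models covering short time periods. \emph{Journal of Econometrics} 109.

Kleibergen, F. (2005). Testing parameters in GMM without assuming that they are identified. \emph{Econometrica} 73.

Kruiniger, H. (2013). Quasi ML estimation of the panel AR(1) model with arbitrary initial conditions. \emph{Journal of Econometrics} 173.

Kruiniger, H. (2025). Uniform Quasi ML based inference for the panel AR(1) model. arXiv:2508.20855.

Lee, A. (2024). Locally regular and efficient tests in non-regular semiparametric models. arXiv:2403.05999.

Lehmann, E.L. and J.P. Romano (2005). \emph{Testing Statistical Hypotheses}, 3rd ed. Springer.

L\"utkepohl, H. and M.M. Burda (1997). Modified Wald tests under nonregular conditions. \emph{Journal of Econometrics} 78.

Newey, W.K. and F. Windmeijer (2009). Generalized method of moments with many weak moment conditions. \emph{Econometrica} 77.

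Rogers, W.H. and T.J. Wagner (1978). A finite sample distribution-free performance bound for local discrimination rules. \emph{Annals of Statistics} 6.

Schennach, S.M. and D. Wilhelm (2017). A simple parametric model selection test. \emph{Journal of the American Statistical Association} 112.

Shao, Q.-M. (2005). An explicit Berry--Esseen bound for Student's $t$-statistic via Stein's method. In \emph{Stein's Method and Applications}. World Scientific.

Shedden, M. and K.O. Ekvall (2026). Near-boundary asymptotics for profile score statistics. arXiv:2610.33912.

van der Vaart, A.W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\par}

\end{document}
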